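\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\newcommand{\one}{{\mathds 1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cG}{\mathcal{G}}

\title{A Chang Inequality for Every Set of Characters\\ of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang's inequality bounds the Fourier weight of a small set on a family of independent characters. We prove such a bound, in any compact abelian group, for every family that has $O(d^k)$ members in the $\{-1,0,1\}$-span of any $d$ characters. A set of density $\alpha$ has weight $O(\alpha^2 \ln^{ck}(e/\alpha))$ on such a family, where $c$ is an absolute constant. It follows that for every $p<2$, every $p$-Sidon set is a $\Lambda(q)$ set for all finite $q$. The proof uses entropy.
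\end{abstract}

\section{The theorem}

Let $G$ be a compact abelian group with its Haar probability measure, and let $\Gamma$ be its group of characters, written additively. The Fourier transform of $f$ is $\widehat f(\gamma)=\Exp_x f(x)\overline{\gamma(x)}$. For $\gamma_1,\dots,\gamma_d\in\Gamma$, write
\[
\langle \gamma_1,\dots,\gamma_d\rangle=\Big\{\sum_i \sigma_i\gamma_i : \sigma_i\in\{-1,0,1\}\Big\} \, .
\]
We say that $F\subseteq\Gamma$ has \emph{polynomial growth}, with parameters $k,M\ge1$, if
\begin{equation}
\label{eq:growth}
|F\cap\langle\gamma_1,\dots,\gamma_d\rangle|\le Md^k \qquad\text{for all $d\ge1$ and all $\gamma_1,\dots,\gamma_d\in\Gamma$.}
\end{equation}
When $G=\{\pm1\}^n$ and $\Gamma=\F_2^n$, this says that a subspace of dimension $d\ge1$ contains at most $Md^k$ elements of $F$.

Let $A\subseteq\{\pm1\}^n$ have density $\alpha$. If $F$ is a basis, Chang's inequality~\cite{talagrand,chang} bounds the Fourier weight of $\one_A$ on $F$ by $2\alpha^2\ln(1/\alpha)$. Impagliazzo, Moore and Russell~\cite{imr} proved this with entropy. They also noted that averaging over bases falls well short of the bound $O_k(\alpha^2\ln^k(e/\alpha))$ that hypercontractivity~\cite{bonami} gives for the characters of Hamming weight $k$.

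Which families $F$ satisfy a bound of this kind? Taking $A$ to be the annihilator of a subspace shows that such a bound implies~\eqref{eq:growth}. We show that there is no other obstruction, at the price of a constant factor in the exponent.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. If $F$ satisfies~\eqref{eq:growth}, then every trigonometric polynomial $f$ with spectrum in $F$ obeys
\begin{equation}
\label{eq:lambda}
\|f\|_q\le Cq^{ck}\|f\|_2 \qquad (2\le q<\infty) \, ,
\end{equation}
and every $A\subseteq G$ of measure $\alpha>0$ obeys
\begin{equation}
\label{eq:chang}
\sum_{\gamma\in F}|\widehat{\one_A}(\gamma)|^2\le C\alpha^2\ln^{ck}\frac e\alpha \, .
\end{equation}
Here $C$ depends only on $k$ and $M$.
\end{theorem}

A set $F$ is a \emph{$\Lambda(q)$ set} if $\|f\|_q=O(\|f\|_2)$ for polynomials with spectrum in $F$. It is \emph{$p$-Sidon} if $\|\widehat f\|_p=O(\|f\|_\infty)$ for these polynomials. Rudin~\cite{rudin} showed that $1$-Sidon sets are $\Lambda(q)$ for all $q<\infty$. Whether the same is true for $1<p<2$ has, to our knowledge, been open since these sets were studied in the 1970s~\cite{edwards-ross}. Corollary~\ref{cor:sidon} shows that it is true for every such $p$.

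Earlier bounds under~\eqref{eq:growth} control weaker norms than $\ell^2$. Chang's lemma shows that $O(\rho^{-2k}\ln^k(e/\alpha))$ elements of $F$ have $|\widehat{\one_A}|\ge\rho\alpha$, and Bloom's lemma~\cite{bloom} improves $\rho^{-2k}$ to $\rho^{-k-1}$. Likewise, the inequalities of Edwards and Ross~\cite{edwards-ross} and Rodr\'iguez-Piazza~\cite{rp} bound $\|f\|_q$ in terms of $\|\widehat f\|_r$ for some $r<2$. Blei~\cite{blei} obtained $\ell^2$ bounds with sharp exponents when the elements of $F$ are sums of boundedly many characters from a fixed independent set. The recent refinements of Chang's lemma in~\cite{yu,cf} concern independent characters and the span of the large spectrum.

The proof studies a random tuple of elements of $F$ that is extremal for~\eqref{eq:lambda}. In Section~\ref{sec:weak} we treat tuples whose entries are only weakly correlated. The entries of the extremal tuple may be strongly correlated, but we show that a typical entry depends on only a bounded number of disjoint weakly correlated subtuples. A greedy coloring then finds a weakly correlated subtuple of constant density, and this subtuple is still nearly extremal.

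By replacing $M$ with $2M$, we may assume in the proof that $F$ is finite and nonempty and that $F=-F$. All random variables take finitely many values, and entropies use the natural logarithm. In Sections~\ref{sec:tuples}--\ref{sec:links}, the constants in $O(\cdot)$ are absolute.

\section{Tuples and steps}
\label{sec:tuples}

Let $\lambda_n$ be the maximum of $\ln(\|f\|_{2n}^2/\|f\|_2^2)$ over nonzero $f$ with spectrum in $F$. Then $0=\lambda_1\le\lambda_2\le\dots\le\ln|F|$, and our goal is to bound $\lambda_n$ independently of $|F|$.

A \emph{tuple} is a sequence $\bS=(S_1,\dots,S_n)$ of jointly distributed random elements of $F$. We write $\Sigma\bS$ for its sum. Its \emph{total correlation} and its \emph{excess} are
\begin{align*}
\TC(\bS)&=\sum_i H(S_i)-H(\bS) \, , \\
\ex(\bS)&=H(\bS\mid\Sigma\bS)-\TC(\bS)=2H(\bS)-H(\Sigma\bS)-\sum_iH(S_i) \, .
\end{align*}
The first lemma is an instance of the usual duality between norm and entropy inequalities~\cite{cce}.

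\begin{lemma}
\label{lem:dual}
Every tuple of length $n$ has $\ex(\bS)\le n\lambda_n$.
\end{lemma}

\begin{proof}
Let $f_i$ have Fourier coefficients $\psi_i(s)=\sqrt{\Pr[S_i=s]}$. By H\"older's inequality,
\[
e^{n\lambda_n}\ge\|f_1\cdots f_n\|_2^2=\sum_{s_1+\dots+s_n=s'_1+\dots+s'_n}\ \prod_i\psi_i(s_i)\psi_i(s_i') \, .
\]
Let $\bS'$ be a conditionally independent copy of $\bS$ given $\Sigma\bS$. Gibbs' inequality says that $\ln\sum_z\omega(z)\ge H(Z)+\Exp\ln\omega(Z)$ for any weights $\omega\ge0$ and any $Z$. With $Z=(\bS,\bS')$, it shows that the logarithm of the sum above is at least $H(\bS,\bS')-\sum_iH(S_i)=\ex(\bS)$.
\end{proof}

A \emph{step} is a jointly distributed pair $(S,Y)$ with $S\in F$ and $Y\in\Gamma$, which we view as a move from $Y$ to $Y+S$. Its \emph{gain} is
\[
g(S,Y)=H(S\mid Y+S)-I(S;Y)=H(S\mid Y)+H(S\mid Y+S)-H(S) \, .
\]
For example, the partial sums $Y_j=S_1+\dots+S_j$ of a tuple give steps $(S_j,Y_{j-1})$ with
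\begin{equation}
\label{eq:partial}
I(S_j;Y_{j-1})\le I(S_j;S_{<j}) \, ,\qquad g(S_j,Y_{j-1})\ge H(S_j\mid\Sigma\bS,S_{>j})-I(S_j;S_{<j}) \, .
\end{equation}
The right-hand sides add up to $\TC(\bS)$ and $\ex(\bS)$ respectively. Conversely, we can assemble steps into a tuple, using each one as often as we like.

\begin{lemma}
\label{lem:walk}
Let $(S_j,Y_{j-1})$, $1\le j\le n$, be steps such that $Y_{j-1}+S_j$ has the same law as $Y_j$ for $j<n$. For any positive integers $t_1,\dots,t_n$ there is a tuple $\bX$ of length $\sum_jt_j$ with
\[
\ex(\bX)\ge\sum_jt_j\,g(S_j,Y_{j-1})-H(Y_0) \, ,\qquad \TC(\bX)\le\sum_jt_j\,I(S_j;Y_{j-1}) \, .
\]
\end{lemma}

\begin{proof}
Fix a closed walk from $0$ on the path $0,1,\dots,n$ that crosses the edge $\{j-1,j\}$ exactly $t_j$ times in each direction. Run a Markov chain in $\Gamma$ along this walk, starting from a copy $Y$ of $Y_0$. To go up the $j$th edge from the state $z$, draw a label from the law of $S_j$ given $Y_{j-1}=z$, and add it. To go down, draw a label from the law of $S_j$ given $Y_{j-1}+S_j=z$, and subtract it. In both cases the label and the lower endpoint have the law of $(S_j,Y_{j-1})$. In particular, the final state $Y'$ has the law of $Y_0$.

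Let $\bX$ list the labels of the upward moves and $\bX'$ those of the downward moves. Given its lower endpoint, an upward label is independent of the past, and a downward label is independent of the future. So both tuples satisfy the bound on $\TC$.

Since $Y+\Sigma\bX=Y'+\Sigma\bX'$, we have
\[
\sum_jt_j\big(g(S_j,Y_{j-1})+H(S_j)\big)=H(\bX,\bX'\mid Y)\le H(\bX)+H(Y')+H(\bX'\mid\Sigma\bX') \, ,
\]
and the same holds with $\bX$ and $\bX'$ exchanged. Averaging the two inequalities shows that one of the two tuples has the required excess.
\end{proof}

The next lemma says that $S$ has small entropy if neither endpoint reveals much about it. The argument adapts the dual form of Chang's lemma~\cite{sy}. A set is \emph{dissociated} if it satisfies no nontrivial relation with coefficients in $\{-1,0,1\}$. We use Rudin's inequality~\cite{rudin,lr}: if $\Lambda$ is finite and dissociated and $q\ge2$, then the function $x\mapsto\sum_{\gamma\in\Lambda}\gamma(x)$ has $L^q$ norm $O(\sqrt{q|\Lambda|})$.

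\begin{lemma}
\label{lem:leak}
There is an absolute constant $c_0\ge1$ such that every step satisfies
\[
H(S)\le\ln M+c_0k\Big(1+I(S;Y)+I(S;Y+S)+\ln\big(1+H(Y)+H(Y+S)\big)\Big) \, .
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu'$ be the laws of $Y$ and $Y+S$, and let $\mu_s$ be the law of $Y$ given $S=s$. Put
\[
\xi=\ln\frac{\mu_S(Y)}{\mu(Y)}+\ln\frac{\mu_S(Y)}{\mu'(Y+S)} \, ,\qquad \zeta=-\ln\mu(Y)-\ln\mu'(Y+S) \, ,
\]
and let $t(s)=\lceil1+\Exp[\xi\mid S=s]+\ln(1+\Exp[\zeta\mid S=s])\rceil\ge1$.

Fix $t$. Let $\phi$ and $\phi'$ be $\sqrt\mu$ and $\sqrt{\mu'}$, with all values below $\exp(-e^t)$ replaced by zero. Suppose that $t(s)=t$, and condition on $S=s$. Then $\zeta\le2e^t$ with probability at least $1/2$. The negative part of a log-likelihood ratio has mean at most $1$, so $\max(\xi,0)$ has mean at most $2t$, and $\xi\le8t$ with probability at least $3/4$. Therefore
\[
\sum_z\phi(z)\phi'(z+s)\ge\Exp\big[\one_{\zeta\le2e^t}\,e^{-\xi/2}\mid S=s\big]\ge e^{-4t}/4 \, .
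\]

Let $\Phi$ be the product of the polynomials on $G$ with coefficients $\phi$ and $\phi'$. Then $\|\Phi\|_1\le1$ and $\|\Phi\|_\infty\le\exp(2e^t)$, so $\|\Phi\|_{q/(q-1)}\le e$ for $q=2e^t$. Let $\Lambda$ be a maximal dissociated subset of $\{s:t(s)=t\}$. Summing the last display over $\Lambda$, and using Parseval's identity and the inequalities of H\"older and Rudin, gives $|\Lambda|e^{-4t}=O(\sqrt{e^t|\Lambda|})$. Thus $|\Lambda|=O(e^{9t})$.

By maximality $\{s:t(s)=t\}\subseteq\langle\Lambda\rangle$, so by~\eqref{eq:growth} this set has at most $Me^{O(kt)}$ elements. Since $H(t(S))\le\Exp t(S)$, we get $H(S)\le\ln M+O(k\Exp t(S))$. Jensen's inequality finishes the proof.
\end{proof}

We will often apply these lemmas for each value of some side information and then average. All our upper bounds are concave functions of the entropies involved, so they remain true for conditional entropies.

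\section{Weakly correlated tuples}
\label{sec:weak}

Set $a=2c_0k$ and $b=800a$. The following lemma would prove the theorem if its middle term were absent. We condition on a random subset of the entries, as in correlation rounding~\cite{rt}.

\begin{lemma}
\label{lem:weak}
There is a constant $C_0=C_0(k,M)$ such that every tuple of length $n$ satisfies
\[
\frac{\ex(\bS)}n\le a\ln n+b\ln\Big(1+\frac{\TC(\bS)}n\Big)+C_0 \, .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the maximum of $\ex(\bS)/n-a\ln n-b\ln(1+\TC(\bS)/n)$ over all tuples of all lengths. It is attained because $\ex(\bS)\le n\ln|F|$, and tuples of length $1$ show that $\Psi\ge0$.

Concatenate $64$ independent copies of a maximizer. Call the result $\bS$, let $n$ be its length, and write $\ex(\bS)=n\Delta$ and $\TC(\bS)=nx$. Under independent concatenation $\TC$ is additive and $\ex$ is superadditive. So $\Delta\ge0$ and
\begin{equation}
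\label{eq:psi}
\Psi\le\Delta+5a-a\ln n-b\ln(1+x) \, .
\end{equation}
Hence if a tuple of length $n'$ has excess at least $n'\Delta'$ and total correlation at most $n'x'$, possibly on average over side information, then
\begin{equation}
\label{eq:compare}
\Delta'\le\Delta+5a+a\ln\frac{n'}n+b\ln\frac{1+x'}{1+x} \, .
\end{equation}

Reorder $\bS$ by a uniformly random permutation, and condition all entropies on this permutation. Let
\[
h_j=H(S_j\mid\Sigma\bS,S_{>j}) \, ,\qquad u_j=I(S_j;S_{<j}) \, .
\]
Then $\sum_jh_j=n(\Delta+x)$ and $\sum_ju_j=nx$. By symmetry, $h_j$ is the entropy of any one entry given the sum and any $n-j$ other entries, so it is nondecreasing in $j$. Let $m=n/64$, let $\bar h$ and $\bar u$ be the averages of $h_j$ and $u_j$ over $j\le m$, and define $\delta$ by $\bar h-\bar u=\Delta-\delta$.

First we show that $\delta$ is not large. Apply Lemma~\ref{lem:walk} to the steps~\eqref{eq:partial}, with $t_j=1$ for $j\le m$ and $t_j=2$ otherwise. The resulting tuple has length $127m$, excess at least $127m\Delta+m\delta$, and total correlation at most $128mx$. By~\eqref{eq:compare}, $\delta/127\le6a+b\ln(128/127)$, so
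\[
\delta\le762a+b\le2b-5a \, .
\]
Applying~\eqref{eq:compare} to $(S_1,\dots,S_m)$ now gives
\begin{equation}
\label{eq:x}
1+x\le e^2(1+\bar u)\le8(1+\bar u) \, .
\end{equation}
Also $\bar h\ge\Delta-2b$. Since the $h_j$ are nondecreasing with mean $\Delta+x$, it follows that
\begin{equation}
\label{eq:h}
\Delta-2b\le h_j\le\Delta+2x+2b\qquad(m\le j\le n/2) \, .
\end{equation}

Next we show that $x$ is small. Let $s=2+\Delta+x$. For $j\le n/4$, consider the step $(S_j,Y_{j-1})$ conditioned on $\Theta=(\Sigma\bS,S_{>2j})$. We have
\begin{equation}
\label{eq:pin}
H(S_j\mid\Theta)=h_{2j}\le2(\Delta+x) \, ,\quad H(S_j\mid Y_{j-1},\Theta)\ge h_j \, ,\quad H(S_j\mid Y_j,\Theta)\ge h_j \, .
\end{equation}
Given $\Theta$, both endpoints have entropy at most $H(\bS\mid\Sigma\bS)\le ns$. Apply Lemma~\ref{lem:walk} to this single step with $t=\lceil ns\rceil$, and then apply~\eqref{eq:compare}. We get
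\[
2h_j-h_{2j}\le\Delta+r \, ,\qquad\text{where } r=1+5a+(a+b)\ln2s=O(k\ln s) \, .
\]
Equivalently, $h_j-\Delta-r\le(h_{2j}-\Delta-r)/2$. Using this five times, together with~\eqref{eq:h}, gives $h_m\le\Delta+r+(x+b)/16$. Hence
\[
\bar u=\bar h-\Delta+\delta\le x/16+O(k\ln s) \, ,
\]
and~\eqref{eq:x} implies that $x=O(k\ln s)$.

Finally, apply Lemma~\ref{lem:leak} to the conditioned step with $j=n/4$. By~\eqref{eq:h} and~\eqref{eq:pin}, its entropy is at least $\Delta-2b$, and its two mutual informations add up to at most $2(h_{n/2}-h_{n/4})\le4x+8b$. So
\[
s=2+\Delta+x\le c_0k\ln n+\ln M+O(k^2\ln s) \, .
\]
The last term is at most $s/2$ plus a function of $k$. Thus $\Delta\le s\le a\ln n+C(k,M)$, and~\eqref{eq:psi} bounds $\Psi$ in terms of $k$ and $M$.
\end{proof}

Applying Lemma~\ref{lem:walk} to a single step with $t=\lceil1+H(Y)\rceil$, we deduce that every step satisfies
\begin{equation}
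\label{eq:gain}
g(S,Y)\le a\ln(2+H(Y))+b\ln(1+H(S))+C_0+1 \, .
\end{equation}

\section{The extremal tuple}
\label{sec:extremal}

Let $K=2(a+2b)=O(k)$. Choose $T$ to maximize $\lambda_T-K\ln T$, and write $\lambda=\lambda_T$. Then
\begin{equation}
\label{eq:extremal}
\lambda_n\le\lambda+K\ln(n/T)\qquad\text{for all $n\ge1$.}
\end{equation}
Let $f$ attain $\lambda_T$, with $\|f\|_2=1$. We may assume that its coefficients $\psi=\widehat f$ are nonnegative. Define a tuple $\bS=(S_1,\dots,S_T)$ by
\[
P(s_1,\dots,s_T)=e^{-T\lambda}\,\psi^{*T}(s_1+\dots+s_T)\prod_i\psi(s_i) \, ,
\]
and let $w$ be the common law of its entries. For this tuple, Gibbs' inequality with the weights $\prod_i\psi(s_i)\psi(s_i')$ is an equality, and reads $T\lambda=\ex(\bS)-T\KL(w\,\|\,\psi^2)$. So Lemma~\ref{lem:dual} forces $w=\psi^2$.

For $B\subseteq\{1,\dots,T\}$, let $S_B$ be the corresponding subtuple and $\Sigma_B$ its sum. Given $\Sigma_B$, the subtuple $S_B$ is independent of the other entries. Define the random variables
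\[
\tau(B)=\ln\frac{P(S_B)}{\prod_{i\in B}w(S_i)} \, ,\qquad \eta(B)=-\ln P(S_B\mid\Sigma_B) \, .
\]
These are pointwise versions of $\TC(S_B)$ and $H(S_B\mid\Sigma_B)$. They can be huge, but their difference is under control, as we now show.

Let $n=|B|$, and let $\phi$ be the Fourier transform of $e^{-T\lambda}f^T\bar f^{\,T-n}$. Then $P(S_B)=\phi(\Sigma_B)\prod_{i\in B}\psi(S_i)$, the law of $\Sigma_B$ is $\phi\cdot\psi^{*n}$, and $\eta(B)-\tau(B)=\ln(\psi^{*n}(\Sigma_B)/\phi(\Sigma_B))$. By Parseval's identity and~\eqref{eq:extremal},
\[
\Exp e^{\eta(B)-\tau(B)}\le\|\psi^{*n}\|_2^2\le e^{n\lambda} \, ,\qquad
\Exp e^{\tau(B)-\eta(B)}\le\|\phi\|_2^2\le e^{(2T-n)\lambda_{2T}-2T\lambda}\le e^{2KT-n\lambda} \, .
\]
Set $K_1=2K+7$. By Markov's inequality and a union bound, the event
\[
\cG:\qquad \big|\eta(B)-\tau(B)-|B|\lambda\big|\le K_1T\quad\text{for all $B$}
\]
has probability at least $0.99$.

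Conditioning on an event $E$ gives a law $P_E$ with $\KL(P_E\,\|\,P)=\ln(1/P(E))$. This quantity also bounds the divergence between any marginals or conditional laws of $P_E$ and $P$. So under $P_E$ we have $H(S_B\mid\Sigma_B)\ge\Exp[\eta(B)\mid E]-\ln(1/P(E))$, and if $E\subseteq\cG$ then
\begin{equation}
\label{eq:cond}
\TC(S_B)\le\Exp[\tau(B)\mid E]+\ln\frac1{P(E)} \, ,\qquad \ex(S_B)\ge|B|\lambda-K_1T-2\ln\frac1{P(E)} \, .
\end{equation}
It therefore suffices to find a large set $B$ for which $\tau(B)$ is polynomial in $T$ and $\lambda$.

Define the \emph{scales}
\[
y_0=C_*T(T+\lambda) \, ,\qquad y_j=2^jy_0 \, .
\]
Here $C_*$ is a sufficiently large constant depending on $k$ and $M$. None of the constants $C_1,C_2,m,r,J,R$ chosen below depends on it.

The \emph{increments} of $B=\{i_1<\dots<i_n\}$ are the random variables
\[
\tau(\{i_1,\dots,i_j\})-\tau(\{i_1,\dots,i_{j-1}\})=\ln\frac{P(S_{i_j}\mid S_{i_1},\dots,S_{i_{j-1}})}{w(S_{i_j})} \, .
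\]
For a given outcome of $\bS$, call $B$ \emph{free} if all its increments are at most $y_0$. For a scale $y$ and an index $\ell$, call $L\subseteq\{1,\dots,\ell-1\}$ a \emph{$y$-link of $\ell$} if $\cG$ holds, $L$ is free, and
\[
y<\tau(L\cup\{\ell\})-\tau(L)\le2y \, .
\]
A \emph{link} is a $y$-link for some scale $y$. Links are nonempty, since $\tau(\{\ell\})=0$. In the next section we prove the following.

\begin{lemma}
\label{lem:links}
There is an $R=R(k,M)$ such that, for each $\ell$, the probability that $\ell$ has $R$ pairwise disjoint links is at most $1/20$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample $\bS$ and color the indices $1,\dots,T$ in order, using $R$ colors. Give each index the first color whose class remains free, and leave it uncolored if there is none. If $\cG$ holds and $\ell$ is left uncolored, then the $R$ classes at that moment are disjoint links of $\ell$.

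By Lemma~\ref{lem:links} and Markov's inequality, with probability at least $0.89$ the event $\cG$ holds and at least half the indices are colored. In that case some free set has size at least $T/(2R)$. So there is a fixed $B$ with $|B|\ge T/(2R)$ such that the event $E$ that $\cG$ holds and $B$ is free has probability at least $0.89\cdot2^{-T}\ge e^{-T}$.

By~\eqref{eq:cond}, under $P_E$ we have $\TC(S_B)\le T(y_0+1)$ and $\ex(S_B)\ge|B|\lambda-(K_1+2)T$. Lemma~\ref{lem:weak} gives
\[
\lambda-2R(K_1+2)\le a\ln T+b\ln\big(1+2R(y_0+1)\big)+C_0 \, .
\]
Since $y_0\le C_*T^2(1+\lambda)$, we get $\lambda\le(a+2b)\ln T+b\ln(1+\lambda)+C'$, and hence $\lambda\le K\ln T+C''$. Here $C'$ and $C''$ depend only on $k$ and $M$. By~\eqref{eq:extremal},
\[
\lambda_n\le K\ln n+C''\qquad\text{for all $n$,}
\]
which proves~\eqref{eq:lambda}.

For~\eqref{eq:chang}, let $f_A$ be the projection of $\one_A$ onto the characters in $F$, and let $n=\lceil\ln(e/\alpha)\rceil$. Then
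\[
\|f_A\|_2^2=\langle f_A,\one_A\rangle\le\alpha^{1-1/(2n)}\|f_A\|_{2n}\le\alpha\,e^{(1+\lambda_n)/2}\|f_A\|_2 \, ,
\]
so $\|f_A\|_2^2\le e^{1+C''}\alpha^2n^K$.
\end{proof}

\section{Links}
\label{sec:links}

It remains to prove Lemma~\ref{lem:links}. We show that there are few disjoint links at any one scale, and that few scales have links.

Fix $\ell$. If $L$ is a $y$-link and $B=L\cup\{\ell\}$, then $P(S_B\mid\Sigma_B)=P(S_\ell\mid\Sigma_B)P(S_L\mid\Sigma_L)$. Since $\cG$ holds,
\begin{equation}
\label{eq:hidden}
-\ln P(S_\ell\mid\Sigma_B)=\eta(B)-\eta(L)\ge y-2K_1T\ge0.9y \, .
\end{equation}
Thus the sum hides about as much of $S_\ell$ as the link reveals.

In the next three lemmas, we fix a scale $y$ and disjoint sets $L_1,\dots,L_m$, and we put $B_t=L_t\cup\{\ell\}$. We also fix an event $E$, determined by $\bS$, such that
\begin{equation}
\label{eq:setting}
P(E)\ge e^{-y/10}\qquad\text{and every $L_t$ is a $y$-link of $\ell$ on $E$.}
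\end{equation}
In these lemmas $\bS$ is drawn from $P_E$, and all entropies and expectations refer to that law.

First we attach a noisy observation to each entry. It determines that entry up to entropy at most a constant times $y$, yet the observations say little about $S_{B_t}$ beyond its sum.

\begin{lemma}
\label{lem:noise}
Let $C_1=13K$. Under~\eqref{eq:setting} there are random variables $Z_1,\dots,Z_T$, drawn independently given $\bS$ and with the law of $Z_i$ depending only on $S_i$, such that
\[
H(S_i\mid Z_i)\le C_1y\quad\text{for all $i$,}\qquad I(S_{B_t};Z_{B_t}\mid\Sigma_{B_t})\le y/10\quad\text{for all $t$.}
\]
\end{lemma}

\begin{proof}
Let $d=\lceil e^{5y}\rceil$. For $0\le\nu\le\lceil\sqrt y\rceil$, put $\epsilon_\nu=(3T)^\nu e^{-y}$ and $D_\nu=(3T)^\nu d$. Since $y\ge C_*T^2$, we have $\epsilon_\nu\le1/(3T)$ and $D_\nu\le2e^{6y}$.

A \emph{noise of order $\nu$} for $S_i$ is a tuple $\bX$, jointly distributed with $S_i$, such that
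\[
I(S_i;\bX)\le\epsilon_\nu \, ,\qquad \operatorname{length}(\bX)+\TC(\bX)\le D_\nu \, .
\]
Let $e_i(\nu)$ be the maximum of $H(S_i\mid S_i+\Sigma\bX)$ over such noises. It is nondecreasing in $\nu$.

To bound it, apply Lemma~\ref{lem:walk} to the steps~\eqref{eq:partial} of $\bX$, used once each, followed by the step $(S_i,\Sigma\bX)$, used $D_\nu$ times. This gives a tuple of length at most $2D_\nu$ and excess at least $D_\nu(g(S_i,\Sigma\bX)-1)$. By Lemma~\ref{lem:dual} and~\eqref{eq:extremal},
\[
e_i(\nu)\le2+2\lambda_{2D_\nu}\le C_1y \, .
\]
So there is a $\nu<\lceil\sqrt y\rceil$ with
\begin{equation}
\label{eq:stable}
\sum_{i=1}^T\big(e_i(\nu+1)-e_i(\nu)\big)\le C_1T\sqrt y \, .
\end{equation}
For each $i$, draw an optimal noise $\bX_i$ of order $\nu$ given $S_i$, independently, and let $Z_i=S_i+\Sigma\bX_i$. This gives the first claim.

For the second, fix $B=B_t$ and rename its elements $1,\dots,n$ in increasing order. Let $N=\sum_{i\in B}\Sigma\bX_i$. Then $I(S_B;N\mid\Sigma_B)\le I(S_B;N)\le T\epsilon_\nu$. Since $\Sigma_B+N$ is a function of $Z_B$,
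\begin{align}
I(S_B;Z_B\mid\Sigma_B)&\le I(S_B;Z_B)-I(\Sigma_B;\Sigma_B+N)\notag\\
&\le\sum_{j=1}^n\big(H(S_j)-e_j(\nu)\big)-I(S_B;\Sigma_B+N)+T\epsilon_\nu \, .\label{eq:upper}
\end{align}
We bound $I(S_B;\Sigma_B+N)$ from below by treating the other entries as extra noise for $S_j$. To make them nearly independent of $S_j$, we hide each one among decoys, as in the convex split lemma~\cite{adj}.

Let $\bD_i$ be a $d$-tuple with $S_i$ in a uniformly random position. Its other entries are fresh independent samples from the law of $S_i$. Thus the entries of $\bD_i$ are i.i.d. Let $\rho_i(s)=P_E(S_i=s\mid S_{<i})/P_E(S_i=s)$. On $E$ the increments of $B$ are at most $2y$, so Bayes' rule gives
\[
\rho_i(S_i)\le\frac{e^{2y}P(E)}{P(E\mid S_{<i})\,P(E\mid S_i)} \, .
\]
Under $P_E$, the reciprocal of each factor in the denominator has mean at most $1/P(E)$. By Cauchy--Schwarz, $\Exp\sqrt{\rho_i(S_i)}\le e^yP(E)^{-1/2}\le e^{1.05y}$.

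The likelihood ratio of $\bD_i$ given $S_{<i}$ is the average of $\rho_i$ over its entries. Applying Jensen's inequality to the decoys, and using $\ln(1+u)\le\sqrt u$, we get
\[
I(\bD_i;S_{<i},\bD_{<i})=I(\bD_i;S_{<i})\le\Exp\ln\big(1+\rho_i(S_i)/d\big)\le\epsilon_0 \, .
\]
Moreover, each $\bX_i$ has mutual information at most $\epsilon_\nu$ with $\bS$, the $\bD$'s and the other noises together. By the chain rule, for $1\le j\le n+1$,
\begin{equation}
\label{eq:decoy}
I(S_{<j};\bD_j,\dots,\bD_n,\bX_1,\dots,\bX_n)\le2T\epsilon_\nu\le\epsilon_{\nu+1} \, .
\end{equation}

Now fix $j$. Let $\bX^*$ be the concatenation of $\bD_{j+1},\dots,\bD_n,\bX_1,\dots,\bX_n$ and the $d-1$ decoys of $\bD_j$. By~\eqref{eq:decoy} with $j+1$ in place of $j$, we have $I(S_j;\bX^*)\le\epsilon_{\nu+1}$. The same chain rule gives $\TC(\bX^*)\le\sum_i\TC(\bX_i)+2T\epsilon_\nu$, so the length and total correlation of $\bX^*$ add up to at most $TD_\nu+Td+1\le D_{\nu+1}$. Hence $\bX^*$ is a noise of order $\nu+1$ for $S_j$.

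The variable $Z^*=S_j+\Sigma\bX^*$ equals $S_j+\dots+S_n+N$ plus an independent sum of decoys. It also equals $\Sigma\bD_j+\dots+\Sigma\bD_n+N$, so~\eqref{eq:decoy} applies to it. Therefore
\begin{align*}
I(S_j;\Sigma_B+N\mid S_{<j})&\ge I(S_j;Z^*\mid S_{<j})\ge I(S_j;Z^*)-I(S_{<j};Z^*)\\
&\ge H(S_j)-e_j(\nu+1)-\epsilon_{\nu+1} \, .
\end{align*}
Summing over $j$, and using~\eqref{eq:upper} and~\eqref{eq:stable}, gives $I(S_B;Z_B\mid\Sigma_B)\le C_1T\sqrt y+1\le y/10$.
\end{proof}

The amounts of entropy hidden by disjoint links nearly add up, so only a few links fit at one scale.

\begin{lemma}
\label{lem:same}
Under~\eqref{eq:setting}, $m\le2C_1$.
\end{lemma}

\begin{proof}
Let $Z=(Z_1,\dots,Z_T)$ be given by Lemma~\ref{lem:noise}, and let $U=\bigcup_tB_t$. For $Q\subseteq\{1,\dots,m\}$, let $\Theta_Q$ consist of $Z$, $\Sigma_U$, and the subtuples $S_{L_t}$ with $t\notin Q$. Put $h(Q)=H(S_\ell\mid\Theta_Q)$, so that $h(Q)\le C_1y$.

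Let $B=B_t$. By~\eqref{eq:hidden} and~\eqref{eq:setting}, $H(S_\ell\mid\Sigma_B)\ge0.8y$. So $H(S_\ell\mid\Sigma_B,Z_B)\ge0.7y$. Since $S_B$ and $S_{U\setminus B}$ are independent given $\Sigma_B$ under $P$, we have
\[
I(S_B,Z_B;S_{U\setminus B}\mid\Sigma_B)=I(S_B;S_{U\setminus B}\mid\Sigma_B)\le y/10 \, .
\]
The same bound holds with $S_{U\setminus B}$ replaced by all the entries outside $B$ together with their observations. Hence $h(\{t\})\ge0.6y$.

Now let $t\notin Q$, and consider the step $(S_\ell,Y)$ with $Y=\Sigma_{L_t}$, conditioned on $\Theta=\Theta_{Q\cup\{t\}}$. The pair $(Y,\Theta)$ is a function of $\Theta_Q$, and $(Y+S_\ell,\Theta)$ is a function of $\Theta_{\{t\}}$. So the average gain of this step is at least
\[
h(Q)+h(\{t\})-h(Q\cup\{t\}) \, .
\]
On the other hand, $H(Y\mid\Theta)\le C_1Ty$ and $H(S_\ell\mid\Theta)\le C_1y$, so by~\eqref{eq:gain} the average gain is at most $y/10$. Thus $h(Q\cup\{t\})\ge h(Q)+y/2$. Iterating gives $my/2\le C_1y$.
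\end{proof}

Next we show that a single link produces a popular difference in $F$. We use conditionally independent copies, as in the entropic Balog--Szemer\'edi--Gowers lemma~\cite{tao}.

\begin{lemma}
\label{lem:popular}
Let $C_2=8C_1+9$. Assume~\eqref{eq:setting} with $m=1$, and suppose that $S_\ell\in F'$ on $E$. For any $V\subseteq\Gamma$ with $|V|\le e^{y/10}$, there is a $v\notin V$ such that
\[
w\{s\in F':s+v\in F'\}\ge e^{-C_2y} \, .
\]
\end{lemma}

\begin{proof}
Write $L=L_1$ and $B=B_1$, and take $Z_B$ from Lemma~\ref{lem:noise}. Let $S'_B$ be a conditionally independent copy of $S_B$ given $(\Sigma_B,Z_B)$, and put
\[
W=S'_\ell-S_\ell=\sum_{i\in L}(S_i-S'_i) \, .
\]
We show that $W$ has small entropy and often avoids $V$.

Since $Z_\ell$ depends on $S_B$ only through $S_\ell$,
\[
I(S'_\ell;Z_\ell\mid S_\ell)\le I(S'_B;Z_B\mid S_B)\le I(S'_B;Z_B,S_B\mid\Sigma_B)=I(S'_B;Z_B\mid\Sigma_B)\le y/10 \, .
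\]
As $H(S'_\ell\mid Z_\ell)\le C_1y$, it follows that $H(S'_\ell\mid S_\ell)\le C_1y+y/10$. We also have
\begin{align*}
H(W)&\le H(S_\ell,S'_\ell)+H(S_L,S'_L)-H(S_B,S'_B) \, ,\\
H(S_L,S'_L)&\le\tfrac12H(W)+\sum_{i\in L}H(S_i)+T\lambda_{2T} \, ,\\
H(S_B,S'_B)&\ge H(S_B)+H(S_B\mid\Sigma_B,Z_B)\ge\sum_{i\in B}H(S_i)+\ex(S_B)-y/10 \, .
\end{align*}
The first line holds because $W$ is a function of $(S_\ell,S'_\ell)$ and also of $(S_L,S'_L)$. The second is Lemma~\ref{lem:dual} for the tuple $(S_L,-S'_L)$, whose sum is $W$. The third follows from Lemma~\ref{lem:noise}. By~\eqref{eq:cond}, $\ex(S_B)\ge-K_1T-y/5$. Combining these bounds,
\[
\tfrac12H(W)\le H(S'_\ell\mid S_\ell)+T(\lambda+K)+K_1T+0.3y\le(C_1+1)y \, .
\]

Now compare the law of $(S_\ell,S'_\ell,\Sigma_B)$ with a reference law, in which we keep $(S'_\ell,\Sigma_B)$ and redraw $S_\ell$ from $P(\,\cdot\mid\Sigma_B)$. The divergence from the reference law is at most
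\[
\ln(1/P(E))+I(S_\ell;S'_\ell\mid\Sigma_B)\le y/5 \, .
\]
Under the reference law, the event that $W\in V$ and $P(S_\ell\mid\Sigma_B)\le e^{-0.9y}$ has probability at most $|V|e^{-0.9y}\le e^{-0.8y}$. Under the true law the second condition always holds, by~\eqref{eq:hidden}. So data processing gives
\[
\Pr[W\in V]\le\frac{y/5+\ln2}{0.8y}\le\frac12 \, .
\]

By Markov's inequality, with probability at least $3/4$ the variable $W$ takes a value whose probability is at least $e^{-8(C_1+1)y}$. Hence some such value $v$ lies outside $V$. Both $S_\ell$ and $S'_\ell$ lie in $F'$, and the law of $S_\ell$ is at most $e^{y/10}w$ pointwise. The lemma follows.
\end{proof}

If links occur at many scales, these differences combine into a large cube in $F$, which~\eqref{eq:growth} forbids. The construction follows Szemer\'edi's cube lemma~\cite{szemeredi}, starting from the smallest scale.

\begin{proof}[Proof of Lemma~\ref{lem:links}]
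Let $m=\lfloor2C_1\rfloor+1$. By Lemma~\ref{lem:same} and a union bound, the probability that $\ell$ has $m$ disjoint links at a single scale is at most
\[
\sum_{j\ge0}(m+1)^Te^{-y_j/10}\le0.01 \, .
\]
Let $F_j$ be the set of $s$ with $w(s)>0$ such that, given $S_\ell=s$, the index $\ell$ has a $y_j$-link with probability at least $0.01\cdot2^{-j}$. The probability that for some $j$ there is a $y_j$-link while $S_\ell\notin F_j$ is at most $0.02$.

Choose integers $r$ and $J$ with $2^r>M(r+1)^k$ and $2^J\ge20C_2$. Let $X_0$ be the set of elements that lie in more than $rJ$ of the sets $F_j$. We claim that $w(X_0)\le0.01$. This proves the lemma with $R=m(rJ+1)$, because $R$ disjoint links either include $m$ at one scale or occupy more than $rJ$ scales.

Suppose instead that $w(X_0)>0.01$. For $0\le i\le r$ we construct a set $X_i$, an index $j_i$, and elements $v_1,\dots,v_i$ with $2^i$ distinct subset sums, such that
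\begin{itemize}
\item $w(X_i)\ge\exp(-C_2y_{j_i})$;
\item adding any subset sum of $v_1,\dots,v_i$ to any $s\in X_i$ gives an element of $F$;
\item each $s\in X_i$ lies in at least $(r-i)J$ of the sets $F_j$ with $j>j_i$.
\end{itemize}
For $i=0$ we take $j_0=0$.

Suppose the construction is done for some $i<r$. For $s\in X_i$, let $j(s)$ be the least $j\ge j_i+J$ with $s\in F_j$. For some $j\ge1$, the set $F'=\{s\in X_i:j(s)=j\}$ has $w(F')\ge2^{-j}w(X_i)$. By the definition of $F_j$, there is then a fixed $L$ such that the event $E$ that $S_\ell\in F'$ and $L$ is a $y_j$-link has
\[
P(E)\ge0.01\cdot2^{-T}4^{-j}\exp(-C_2y_{j_i})\ge e^{-y_j/10} \, .
\]
Here we used $C_2y_{j_i}\le y_j/20$ and $y_j\ge2^jC_*T$.

Apply Lemma~\ref{lem:popular} with $V=\langle v_1,\dots,v_i\rangle$, which has at most $3^r$ elements and is $\{0\}$ when $i=0$. Call the resulting element $v_{i+1}$, and set $j_{i+1}=j$ and $X_{i+1}=\{s\in F':s+v_{i+1}\in F'\}$. The subset sums remain distinct because $v_{i+1}\notin V$, and the first two properties are immediate. The third holds because each $s\in F'$ lies in at most $J$ of the sets whose index is in $(j_i,j]$.

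Finally, for any $s\in X_r$, the set $\langle s,v_1,\dots,v_r\rangle$ contains at least $2^r$ elements of $F$. This contradicts~\eqref{eq:growth}.
\end{proof}

\section{Variations}

It is classical that $p$-Sidon sets have polynomial growth~\cite{edwards-ross,rp}. We include the short argument.

\begin{corollary}
\label{cor:sidon}
Let $1\le p<2$. Every $p$-Sidon set $F$ in a discrete abelian group is a $\Lambda(q)$ set for all $2<q<\infty$. More precisely, polynomials with spectrum in $F$ satisfy $\|f\|_q\le Cq^{4c/(2-p)}\|f\|_2$, where $C$ depends only on $p$ and the $p$-Sidon constant of $F$.
\end{corollary}

\begin{proof}
Suppose that $F$ has $N$ elements in $\langle\gamma_1,\dots,\gamma_d\rangle$. Write each one as a monomial in $\gamma_1(x),\dots,\gamma_d(x)$ with exponents in $\{-1,0,1\}$. The Kahane--Salem--Zygmund inequality~\cite[Chapter~6]{kahane} says that any $N$ distinct monomials of total degree at most $d$ on the $d$-torus can be given signs so that their sum has supremum $O(\sqrt{Nd\ln2d})$. The $p$-Sidon property then gives $N^{1/p}=O(d\sqrt N)$. So~\eqref{eq:growth} holds with $k=2p/(2-p)$, and Theorem~\ref{thm:main} applies.
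\end{proof}

The case $q=4$ is an inverse theorem for sets whose additive energy exceeds the trivial amount by only a constant factor.

\begin{corollary}
For all $k,M\ge1$ there is a $C$ with the following property. If a finite subset $F$ of an abelian group has more than $C|F|^2$ solutions of $s_1+s_2=s_3+s_4$, and in particular if $|F+F|<|F|^2/C$, then some $\langle\gamma_1,\dots,\gamma_d\rangle$ with $d\ge1$ contains more than $Md^k$ elements of $F$.
\end{corollary}

\begin{proof}
The number of solutions is $\|f\|_4^4$ for $\widehat f=\one_F$, and by Cauchy--Schwarz it is at least $|F|^4/|F+F|$. Now apply~\eqref{eq:lambda}.
\end{proof}

For comparison, Cohen and Zakharov~\cite{cz} find a much denser piece of $F\subseteq\F_2^n$, under the stronger assumption $|F+F|\le|F|^{2-\epsilon}$.

We have not determined the best exponent in~\eqref{eq:chang}. The characters of Hamming weight $k$ show that it is at least $k$, and our proof gives $ck$ with a large absolute constant $c$. We do not know whether~\eqref{eq:growth} always implies~\eqref{eq:chang} with exponent exactly $k$.

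\end{document}
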